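# Star Domains in Regression — How Biases Decide Whether Deep Networks Have a Center

Claude

*Autonomous unpublished manuscript*

## Abstract

The star domain conjecture says that the solutions of a wide network have a center: one solution that all others can reach along a straight line of low loss, once their neurons are permuted. We study it for the square loss and for all ReLU networks whose layers have bounded spectral norm. In general it is false. If the teacher is a single neuron, there is no center at any depth or width, and from depth four on, the best barrier at large width is of the order of the largest output bias. However, from depth four on the conjecture is true for every teacher that is not a single-index function, provided that no hyperplane carries input mass. For fixed depth, our center has polynomial width. Permutations are necessary for every teacher. In our proof they carry information: the order of the first-layer neurons tells the center the value of the output bias.

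## 1 Introduction

Independently trained networks are often joined by very simple paths of low loss (Garipov et al., 2018; Draxler et al., 2018). Entezari et al. (2022) conjectured that a straight line is enough once the hidden neurons of one network are permuted. Since barriers often survive such a permutation, Sonthalia et al. (2024) proposed the weaker *star domain conjecture*: some solution is linearly connected, modulo permutations, to all the others. They supported it with experiments on image classification. Does such a center exist in regression, where the network must output the right value at every point of the line?

In this paper we answer this question for deep ReLU networks with spectrally bounded layers. Both the negative and the positive part of the answer come from the biases, which scale differently from the weights along a line.

Existing theory does not cover this setting. The closest result, by Lin et al. (2024), gives a center for finitely many typical minima of a linear network, or of a two-layer ReLU network with fixed output weights and an orthonormal teacher. That center depends on the chosen minima. We need one center for a continuum of deep nonlinear networks.

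### 1.1 Our results

We begin with the obstruction (Section 3).

**Claim 1 (informal).** *Without permutations, no teacher admits a center. With permutations, a single-neuron teacher still does not admit one, at any depth or width.*

Theorems 1 and 2 make this precise. Suppose that a solution produces a constant in its last hidden layer and cancels it with its output bias. After we move a fraction $\alpha$ of the way to the center, the first term has passed through two factors of $1-\alpha$ and the second through only one. The center must repair the difference, but none of its hidden neurons can see the output bias.

A permutation can supply the missing information, unless all the neurons are identical (Section 4).

**Claim 2 (informal).** *At depth at least four and large width, one center is linearly connected, modulo permutations, to every bounded network that has lower loss than all single-index models.*

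This is Theorem 4, which assumes that the inputs do not concentrate near a hyperplane. It follows from Theorem 3, which controls the function computed along the line. For networks without an output bias, we need no assumption on the data or on the loss of the network.

The original conjecture concerns the informally defined set of solutions that SGD can reach. We replace this set by all solutions in a spectral norm ball. The center must have low loss but may lie outside the ball, in both our positive and our negative results.

### 1.2 Related works

**Mode connectivity.** Kuditipudi et al. (2019) joined noise-stable deep networks by ten segments. They also gave a path of thirteen segments through a narrow network placed on spare neurons, a device that we use too. Shevchenko and Mondelli (2020) and Nguyen et al. (2021) gave other conditions for piecewise linear paths. Ainsworth et al. (2023) searched for permutations by matching similar neurons. Ferbach et al. (2024) proved that matching works for two-layer mean-field networks and for very wide deep networks with independent neurons.

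**Star-shaped solution sets.** Besides the works above, Annesi et al. (2023) and Zambon et al. (2025) found star-shaped solution sets for the negative perceptron and for one-hidden-layer classifiers, using methods of statistical physics.

**Biases along a line.** Wang et al. (2023) showed that on the line from a small initialization to a trained depth-$r$ network, the output bias scales as $\alpha$ and the signal as $\alpha^r$. They removed this mismatch by scaling the bias of layer $l$ by $\alpha^l$. Our lower bounds use the same mismatch. Our center realizes their bias scaling on a straight line, through a chain of constant neurons.

## 2 Preliminaries

**Networks:** A network $\theta=(W_l,b_l)_{l=1}^L$ of depth $L$ and hidden width $m$ computes

$$h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(z_l),\qquad f(\theta;x)=\langle a,h_{L-1}\rangle+b.$$

Here $\sigma$ is the ReLU, $a^\top=W_L$, and $b=b_L\in\mathbb R$. Inputs lie in the unit ball of $\mathbb R^d$.

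For $R\ge2$, let $\mathcal B_R(m)$ be the set of networks with $\|W_l\|\le R$ and $\|b_l\|\le R$ for all $l$. In this set $\|z_l\|\le(2R)^l$, so all layers are bounded by $S:=(2R)^L$. The set contains the Euclidean ball of radius $R$. After a linear change of coordinates, it also describes the feature-learning scaling of Yang et al. (2023).

**Linear interpolation:** The loss is $\mathcal L(\theta)=(\mathbb E(f(\theta;x)-y)^2)^{1/2}$. The expectation may be over a training set or a population. A tuple $\pi=(\pi_1,\dots,\pi_{L-1})$ of permutations of the hidden layers gives a network $\pi\theta$ that computes the same function as $\theta$. We define

$$\mathrm{height}(\theta,\theta^*)=\min_\pi\max_{\alpha\in[0,1]}\mathcal L\big((1-\alpha)\pi\theta+\alpha\theta^*\big).$$

**Notations:** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\tilde x=(x,1)$ and $e=m^{-1/2}(1,\dots,1)$. The *asymmetry* of a network is

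$$\mathrm{asym}(\theta)=\big\|(I-ee^\top)[W_1,\ b_1]\big\|.$$

It vanishes exactly when all first-layer neurons are identical.

## 3 Barriers created by biases

The proofs for this section are in Appendix A. We first show that permutations can never be dispensed with.

**Theorem 1.** *Let $L\ge2$ and $y=f(\theta^\circ;x)$ for some $\theta^\circ\in\mathcal B_R(k)$, with any input distribution. For every $m>k$ there are four networks of zero loss in $\mathcal B_{R+1}(m)$ such that, for every $\theta^*$, one of them satisfies $\mathcal L(\frac12\theta+\frac12\theta^*)\ge\frac18$.*

The four networks differ in how they split a constant between one hidden neuron and the output bias. To defeat permutations as well, we use solutions that every permutation fixes.

**Theorem 2.** *Let $y=\sigma(\langle v,x\rangle)$ with $\|v\|=1$, with any input distribution. Let $\theta^*$ be any network of any width $m$.*

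1. *If $L\ge3$ and $0<B\le R$, some $\theta\in\mathcal B_R(m)$ has zero loss, $|b|\le B$, and $\mathrm{height}(\theta,\theta^*)\ge B/2500$.*
2. *If $L\ge2$ and $\theta^*$ has zero biases in layers $2,\dots,L-1$, some $\theta\in\mathcal B_8(m)$ has zero loss, zero biases, and $\mathrm{height}(\theta,\theta^*)\ge\sqrt{\mathrm{Var}(y)}/9$.*

The condition on $\theta^*$ in part 2 is empty when $L=2$. So the conjecture fails at every depth and width, both for the usual architecture with all biases and for the architecture with none.

## 4 Constructing a center

We now show that, from depth four on, the output bias is the only obstruction, and that a little asymmetry removes it. The center is built from a narrow reference network $\theta^\circ$, such as the teacher.

**Theorem 3.** *For each $L\ge4$ there is a constant $c$ with the following property. Let $\theta^\circ\in\mathcal B_R(k)$, $\epsilon\in(0,\frac12)$ and $m\ge(kR/\epsilon)^c$. There are a network $\theta^*$ of width $m$ and a nondecreasing function $\mu$ on $[0,1]$, with $\mu(0)=0$ and $\mu(1)=1$, such that the following holds.*

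*For every $\theta\in\mathcal B_R(m)$ there are a random permutation $\pi$ and a unit vector $\xi\in\mathbb R^{d+1}$ such that, for every input $x$,*

$$\Big(\mathbb E_\pi\sup_{\alpha}\big|f((1-\alpha)\pi\theta+\alpha\theta^*;x)-(1-\mu(\alpha))f(\theta;x)-\mu(\alpha)f(\theta^\circ;x)\big|^2\Big)^{1/2}\le\epsilon+|b|\cdot\mathbf 1[x\text{ is bad}].$$

*Here $x$ is called bad if $\mathrm{asym}(\theta)<\epsilon$ or $|\langle\xi,\tilde x\rangle|<\epsilon$.*

The width does not depend on the input dimension or on the data. Appendix B contains the complete proof, which has three parts.

**Producing the reference function.** A small *core* of neurons in $\theta^*$ computes $\alpha^Lf(\theta^\circ;x)$ along the line. A bias contributes $\alpha$, while a bias followed by a weight contributes $\alpha^2$. So one neuron can compute $\sigma(\alpha^2-\alpha\alpha_i)$, which turns on at a chosen point $\alpha_i$. These *gates* silence copies of the core's last layer one after another. This converts the factor $\alpha^L$ into any Lipschitz profile that vanishes at zero.

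**Removing the unknown network.** We silence the last hidden layer of $\theta$ while $\alpha$ is small and its lower layers have hardly changed. Neurons with small output weights are silenced in random groups, so their sum fades linearly. Each neuron with a large output weight is permuted to a position where the line takes that weight to zero. It is silenced at that moment.

**Cancelling the output bias.** The term $(1-\alpha)b$ remains. For each possible rounded value of $b$, the center compares two sets of first-layer neurons. Randomly filled sets look alike. The permutation makes only the pair labelled by $b$ look different, and the core subtracts the right multiple of that label.

### 4.1 Star domains for regression

Let $\mathcal L_{\rm sym}$ be the infimum of the loss over the networks in $\mathcal B_R$, of any width, with zero asymmetry. All of these compute single-index functions $g(\langle v,x\rangle)$. Also let

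$$\nu(\epsilon)=\sup_{\|\xi\|=1}\Pr[|\langle\xi,\tilde x\rangle|<\epsilon].$$

**Theorem 4.** *In the setting of Theorem 3, and for every data distribution, $\mathcal L(\theta^*)\le\mathcal L(\theta^\circ)+\epsilon$. Moreover, every $\theta\in\mathcal B_R(m)$ satisfies:*

1. *$\mathrm{height}(\theta,\theta^*)\le\max\{\mathcal L(\theta),\mathcal L(\theta^\circ)\}+\epsilon+|b|$;*
2. *if $\mathcal L(\theta)\le\mathcal L_{\rm sym}-\epsilon S$, then $\mathrm{height}(\theta,\theta^*)\le\max\{\mathcal L(\theta),\mathcal L(\theta^\circ)\}+\epsilon+R\sqrt{\nu(\epsilon)}$.*

Part 1 matches Theorem 2. For a single-neuron teacher and solutions with $|b|\le B$, the best worst-case height at large width is $\Theta(B)$. For inputs uniform on the ball we have $\nu(\epsilon)=O(\epsilon\sqrt d)$, so part 2 gives a small barrier at width polynomial in $d$.

**Corollary 1.** *Let $L\ge4$ and $y=f(\theta^\circ;x)$ with $\theta^\circ\in\mathcal B_R(k)$. Suppose that every hyperplane has probability zero and that $y$ is not almost surely equal to a single-index function. Then $\mathcal L_{\rm sym}>0$. For every $\delta>0$ and all large $m$, there is one network $\theta^*$ with $\mathcal L(\theta^*)\le\delta$ and*

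$$\mathrm{height}(\theta,\theta^*)\le\mathcal L(\theta)+\delta\qquad\text{for all }\theta\in\mathcal B_R(m)\text{ with }\mathcal L(\theta)\le\mathcal L_{\rm sym}/2.$$

## 5 Conclusion

In regression, the output bias obstructs a center, while the hidden biases make it possible to build one. Our center never matches its neurons to similar neurons of a solution. Star-shaped connectivity modulo permutations is therefore not, by itself, evidence that solutions share features.

The results have limits. The center has large weights, the exponent $c$ grows with depth, and we treat scalar outputs. We do not claim that SGD finds the center, or that it typically finds the symmetric solutions of Theorem 2. We leave open depths two and three for general teachers, and a full classification of single-index teachers.

## A Proof of the barriers

**Proof of Theorem 1.** Pad $\theta^\circ$ with zero neurons, and pick one of them in the last hidden layer. Give it bias $u\in\{0,1\}$ and output weight $s\in\{-1,1\}$, and subtract $su$ from the output bias. These four networks lie in $\mathcal B_{R+1}(m)$ and compute $y$.

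Fix $\theta^*$ and $x$. At the midpoint, the chosen neuron has activation $H(u)=\sigma(u/2+g)$, where $g$ does not depend on $(s,u)$. The output has the form

$$F(s,u)=\tfrac s2\,(H(u)-u)+G(u),$$

where $G$ does not depend on $s$. Therefore

$$F(1,0)-F(-1,0)-F(1,1)+F(-1,1)=1-(H(1)-H(0))\ge\tfrac12 .$$

Subtracting $y$ from each of the four outputs does not change the left side. By the triangle inequality in $L^2$, the four losses sum to at least $\frac12$. ∎

**Proof of Theorem 2, part 1.** For $(w,u)\in[1,2]\times[0,B]$, set

$$W_1=ev^\top,\quad W_l=ee^\top\ (2\le l\le L-2),\quad W_{L-1}=w\,ee^\top,\quad b_{L-1}=ue,\quad a=\frac ew,\quad b=-\frac uw ,$$

with all other biases zero. This network lies in $\mathcal B_R(m)$, computes $y$, and is fixed by every permutation.

Fix $x$ and consider the midpoint between this network and $\theta^*$. Its activation $\hat h_{L-2}$ does not depend on $(w,u)$. Put $U=\langle e,\hat h_{L-2}\rangle\ge0$ and $r=wU+u$. The last hidden layer equals $\sigma(\frac r2e+g)$, for a vector $g$ that does not depend on $(w,u)$.

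The function $H(r)=\langle e,\sigma(\frac r2e+g)\rangle$ is $\frac12$-Lipschitz. So $K(r)=r-H(r)$ satisfies $|K(r)-K(r')|\ge|r-r'|/2$. For some function $G$ of $r$ alone, the output is

$$F(w,u)=\frac{H(r)-u}{2w}+G(r)=-\frac{K(r)}{2w}+\frac U2+G(r).$$

Let $\delta=\frac{B}{3(U+B)}$, $s_1=(\delta,-\delta U)$ and $s_2=(\frac13,\frac B3)$. For $p\in[1,\frac43]\times[\frac B3,\frac{2B}3]$, the four points $p$, $p+s_1$, $p+s_2$, $p+s_1+s_2$ lie in $[1,2]\times[0,B]$.

The shift $s_2$ increases $r$ by $(U+B)/3$. Hence $|K(r)|\ge(U+B)/12$ at some $p'\in\{p,p+s_2\}$. The shift $s_1$ preserves $r$ and changes $1/w$ by at least $\delta/4$. This gives

$$|F(p'+s_1)-F(p')|\ge\frac{U+B}{12}\cdot\frac\delta8=\frac B{288}.$$

So the values of $(F-y)^2$ at the four points sum to at least $B^2/(2\cdot288^2)$.

The point $p$ ranges over one ninth of the rectangle. Integrating over $p$ shows that the mean of $(F-y)^2$ over the rectangle is at least $B^2/(72\cdot288^2)\ge(B/2500)^2$. This holds for every $x$. By Fubini's theorem, some $(w,u)$ has midpoint loss at least $B/2500$. ∎

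**Remark.** The hyperplane assumption in Corollary 1 cannot be dropped. Take $y=|x_1|+|x_2|$, $R\ge3$, and $m$ divisible by four. In the networks above, replace the rows of $W_1$ by equally many copies of the four linear forms $\pm4x_1/\sqrt m$ and $\pm4x_2/\sqrt m$. These networks compute $y$, and permutations do not affect the midpoint output at $x=0$. The same calculation gives height at least $B\sqrt{\Pr[x=0]}/2500$.

**Proof of Theorem 2, part 2.** Let $t_0=\frac12$ and $t_\pm=\frac12\pm\frac1{2L}$. For each of these three values $t$, put $\lambda=t/(1-t)$. Let $\theta_t$ have zero biases and

$$W_1=\lambda ev^\top,\qquad W_l=\lambda ee^\top\ (2\le l\le L-1),\qquad a=\lambda^{-(L-1)}e.$$

Each $\theta_t$ computes $y$ and is fixed by every permutation. It lies in $\mathcal B_8(m)$ because $(\frac{L+1}{L-1})^{L-1}\le\exp(2)$.

In $(1-t)\theta_t+t\theta^*$, every hidden weight matrix and the first bias equal $t$ times a quantity that does not depend on $t$. The other hidden biases vanish. So the last hidden layer is $t^{L-1}\hat h(x)$, with $\hat h$ independent of $t$, and the output is

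$$F_t=(1-t)^L\langle e,\hat h\rangle+t^L\langle a^*,\hat h\rangle+tb^*.$$

Let $\kappa=\frac12[(1+\frac1L)^L+(1-\frac1L)^L]\ge1+\frac{L-1}{2L}\ge\frac54$. Then

$$(F_{t_+}-y)+(F_{t_-}-y)-2\kappa(F_{t_0}-y)=(\kappa-1)(2y-b^*).$$

The right side has $L^2$ norm at least $2(\kappa-1)\sqrt{\mathrm{Var}(y)}$. So one of the three losses is at least $\frac{\kappa-1}{\kappa+1}\sqrt{\mathrm{Var}(y)}\ge\sqrt{\mathrm{Var}(y)}/9$. ∎

## B Proof for the center

### B.1 The construction

**Parameters.** For a large constant $c_0=c_0(L)\ge L$, set

$$M=\lceil k(2R)^{c_0}/\epsilon\rceil,\qquad N=M^2,\qquad A=\lceil M\log_2m\rceil^{20},\qquad\eta=m^{-1/20},$$

$$\alpha_i=i/N,\qquad\mu(\alpha)=\min\{M\alpha,1\}.$$

In this appendix, $O(\cdot)$ hides a factor of at most $(2R)^C$. The letter $P$ denotes a number of size at most $A^C$, which may change from line to line. In both cases $C$ depends only on $L$, and not on $c_0$.

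By taking $c$ large, we may assume that $m$ exceeds any fixed power of $M$. Hence every $P$ below satisfies

$$Pm^{-1/20}\le M^{-2}.\tag{1}$$

Let $\mathcal G=N^{-2}\mathbb Z\cap[-R,R]$, and let $[t]$ denote $t$ rounded toward zero to this grid. All parameters of $\theta^*$ that are not specified below are zero, including its output bias.

**Channels.** A channel $q$ consists of two sets $I_q^+,I_q^-$ of $n_q$ first-layer positions each. It has a label $\beta_q$, a gain $\gamma_q$ and an offset $\rho_q$. All these sets are disjoint. For each label in $\mathcal G$ we create:

- one *large* channel, with $(n_q,\gamma_q,\rho_q)=(A^4,A\sqrt m,A^5)$;
- one *small* channel, with $n_q=1$ and $\rho_q=4$, for each power of two $\gamma_q\in[A,\sqrt m/A]$.

The number $Q$ of channels is at most $M^5\log_2m$. In $\theta^*$, each position of channel $q$ has bias $\rho_q/\gamma_q$.

Write $\hat h_l$ for the activations of the interpolated network. The *signal* of channel $q$ is

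$$s_q(\alpha)=\frac{\gamma_q}{n_q}\Big(\sum_{j\in I_q^+}\hat h_{1,j}-\sum_{j\in I_q^-}\hat h_{1,j}\Big).$$

Let $\chi(t)=\sigma(t-1)-\sigma(t-2)+\sigma(-t-1)-\sigma(-t-2)$. This function takes values in $[0,1]$, equals $0$ for $|t|\le1$, and equals $1$ for $|t|\ge2$. The *decoded bias* is

$$\hat b(\alpha)=\sum_q\beta_q\,\chi(s_q(\alpha)/\alpha),\qquad\hat b(0)=0.$$

It always satisfies $|\hat b|\le RQ$.

**Core.** We first describe the core as a separate network. It receives $x$ at its first layer and the signals $s_q$ as extra inputs to its second layer. The list gives the values of its neurons when all its parameters are multiplied by $\alpha$. A superscript $\circ$ refers to $\theta^\circ$.

1. Each layer $l\le L-2$ has a constant neuron with activation $\alpha^l$. The first has bias $1$, and each later one has weight $1$ from the previous one.
2. Each layer $l\le L-2$ has $k$ neurons with preactivations $\alpha^lz_l^\circ$. For $l\ge2$, the bias $b_l^\circ$ is implemented by weights from the constant neuron.
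3. For each channel, layer $2$ has four neurons with preactivations $\alpha(\pm s_q-\alpha)$ and $\alpha(\pm s_q-2\alpha)$. A fixed linear combination of their activations, over all channels, equals $\alpha^2\hat b$. Each layer $3\le l\le L-2$ has two neurons with preactivations $\pm\alpha^l\hat b$.
4. Layer $L-3$ has one more neuron, with bias $1$ and activation $\alpha$. For $1\le i\le N$, *gate* $i$ in layer $L-2$ has weight $1$ from this neuron and bias $-\alpha_i$. Its preactivation is $\alpha(\alpha-\alpha_i)$.
5. For $1\le i\le N$, layer $L-1$ has a *copy* consisting of $k+3$ neurons. Each has weight $-\Gamma$ from gate $i$, where $\Gamma=N^3(S+RQ)$. Their preactivations are
$$\alpha^{L-1}\big(z^\circ_{L-1},\,1,\,\hat b,\,-\hat b\big)-\Gamma\alpha^2\sigma(\alpha-\alpha_i)\mathbf 1 .$$
Their output weights, before multiplication by $\alpha$, are $(c_ia^\circ,\ c_ib^\circ,\ -c_i',\ c_i')$.

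To define the coefficients, for a function $\varphi$ put

$$c_i(\varphi)=\frac{\varphi(\alpha_i)}{\alpha_i^L}-\frac{\varphi(\alpha_{i+1})}{\alpha_{i+1}^L}\quad(i<N),\qquad c_N(\varphi)=\varphi(1).$$

We use $c_i=c_i(\mu)$ and $c_i'=c_i(\mu-\mathrm{id})$. Let $u_l(\alpha)$ be the preactivation vector of layer $l$ of this separate network, and let $F(\alpha)$ be its output. Its widths and the norms of its parameters are at most $P$.

We place the core in $\theta^*$ on sets of positions $T_l$, disjoint from the channels. Weights between core neurons are unchanged. The core's biases, and its weights from $x$ and from the channels, are multiplied by $\eta$. Its output weights are divided by $\eta$.

**Slots and groups.** In layer $L-1$, for each $\beta\in\mathcal G$, we reserve $\lceil R^2N^2\rceil$ further positions as *slots* with label $\beta$. Each has output weight $-M\beta$ and weight $-\Gamma/\eta$ from gate $M$.

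The remaining positions of layer $L-1$ are split into *groups* $J_1,\dots,J_M$, whose sizes differ by at most one. Each position of $J_i$ has weight $-\Gamma/\eta$ from gate $i$.

The core, channels and slots occupy at most $P\le m/2$ positions in each layer. This completes the definition of $\theta^*$.

**The permutation.** Given $\theta$, we *pin* some neurons to fixed positions. The other neurons fill the other positions uniformly at random, independently across layers.

In layer $L-1$, call neuron $j$ *heavy* if $|a_j|>1/N$, and *light* otherwise. There are at most $R^2N^2$ heavy neurons. Pin each to its own slot with label $[a_j]$.

In layer $1$, let $\omega_j\in\mathbb R^{d+1}$ be the rows of $[W_1,b_1]$, so that $\|\omega_j\|\le2R$. There are three cases.

*Case 1: some row has $\|\omega_j\|\ge A^3/\sqrt m$.* Choose a power of two $\gamma$ with $A^2/2\le\gamma\|\omega_j\|\le A^2$. It lies in $[A,\sqrt m/A]$. Pin this neuron to $I_q^+$ in the small channel with gain $\gamma$ and label $[b]$. Set $\xi=\omega_j/\|\omega_j\|$.

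*Case 2: there is no such row, and $\mathrm{asym}(\theta)\ge\epsilon$.* Let $\bar\omega$ be the mean row. For some unit vector $\zeta$, the numbers $t_j=\langle\omega_j-\bar\omega,\zeta\rangle$ satisfy $\sum_jt_j^2\ge\epsilon^2$.

After possibly negating $\zeta$, at least $A^4$ of the $t_j$ are at least $\epsilon/(2\sqrt m)$. Otherwise, since $|t_j|\le2A^3/\sqrt m$, we would have $\sum_jt_j^2\le\epsilon^2/4+8A^{10}/m<\epsilon^2$. Pin $A^4$ such neurons to $I_q^+$ in the large channel with label $[b]$.

Let $\xi'$ be the mean pinned row minus the mean unpinned row. Since $\sum_jt_j=0$, we have $\|\xi'\|\ge\epsilon/(2\sqrt m)$. Set $\xi=\xi'/\|\xi'\|$.

*Case 3: otherwise.* Pin nothing in layer $1$ and choose any $\xi$. Every input is bad.

### B.2 Proof of the theorems

Fix $\theta$ and $x$. For a random variable $X$, write $\|X\|_\pi=(\mathbb E_\pi X^2)^{1/2}$. Let $z^\alpha$ be the last hidden preactivation of the shrunken network $(1-\alpha)\theta$. Let $\Delta_i(\alpha)\ge0$ be $\Gamma\alpha/\eta$ times the activation of gate $i$ in the interpolated network. Identify each $J_i$ with the set of neurons of $\theta$ that it receives, and define

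$$\Phi(\alpha)=\sum_{i=1}^M\sum_{j\in J_i}(1-\alpha)a_j\,\sigma(z_j^\alpha-\Delta_i)+\sum_{j\text{ heavy}}\big((1-\alpha)a_j-M\alpha[a_j]\big)\,\sigma(z_j^\alpha-\Delta_M).$$

The vector of coefficients in this sum has norm at most $2MR$.

**Lemma 1 (Decoupling).** *We have*

$$\Big\|\sup_\alpha\big|f((1-\alpha)\pi\theta+\alpha\theta^*;x)-(1-\alpha)b-F-\Phi\big|\Big\|_\pi=O(1/M).$$

*Moreover, with probability at least $1-Pm^{-1/3}$, the preactivation of every gate $i$ is within $m^{-1/3}$ of $\eta\alpha(\alpha-\alpha_i)$ for all $\alpha$.*

**Lemma 2 (Fading).** *We have $\big\|\sup_\alpha|\Phi-(1-\mu)(f(\theta;x)-b)|\big\|_\pi=O(1/M)$.*

**Lemma 3 (Core Output).** *We have*

$$\Big\|\sup_\alpha\big|F-\mu f(\theta^\circ;x)+(\mu-\alpha)b\big|\Big\|_\pi\le O(1/M)+|b|\cdot\mathbf 1[x\text{ is bad}].$$

**Proof of Theorem 3.** Add the three estimates and use the identity

$$(1-\alpha)b+\big[\mu f(\theta^\circ;x)-(\mu-\alpha)b\big]+(1-\mu)\big(f(\theta;x)-b\big)=(1-\mu)f(\theta;x)+\mu f(\theta^\circ;x).$$

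The $O(1/M)$ terms sum to at most $\epsilon$ when $c_0$ is large. ∎

**Proof of Theorem 4.** Theorem 3 with $\theta=0$ and $\alpha=1$ gives $|f(\theta^*;x)-f(\theta^\circ;x)|\le\epsilon$. This bounds $\mathcal L(\theta^*)$.

For general $\theta$, square the bound of Theorem 3 and average over $x$. Some fixed $\pi$ then has $L^2$ error at most $\epsilon+|b|\sqrt{\Pr[x\text{ is bad}]}$ for all $\alpha$ simultaneously. The loss is convex and 1-Lipschitz as a function of the predictor in $L^2$. This proves part 1. It also proves the bound in part 2 whenever $\mathrm{asym}(\theta)\ge\epsilon$.

Suppose instead that $\mathrm{asym}(\theta)<\epsilon$. Replace $[W_1,b_1]$ by $ee^\top[W_1,b_1]$. The new network lies in $\mathcal B_R(m)$ and has zero asymmetry. Its output differs from $f(\theta;x)$ by at most $\sqrt2\epsilon R^{L-1}<\epsilon S$. So $\mathcal L(\theta)>\mathcal L_{\rm sym}-\epsilon S$, which the hypothesis of part 2 excludes. ∎

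**Proof of Corollary 1.** A network in $\mathcal B_R$ with zero asymmetry computes $g(\langle v,x\rangle)$, where $\|v\|=1$ and $g:[-1,1]\to[-S,S]$ is $S$-Lipschitz. By the Arzelà–Ascoli theorem, the functions of this form are a compact set in the uniform norm. None of them equals $y$ almost surely, so $\mathcal L_{\rm sym}>0$.

Next, $\nu(\epsilon)\to0$ as $\epsilon\to0$. Otherwise, a convergent sequence of unit vectors $\xi$ would give a hyperplane of positive probability. Now apply part 2 of Theorem 4 with $\epsilon$ small. ∎

### B.3 Proof of lemmas

We use the standard formulas for sampling without replacement. If $I$ is a uniformly random set of $n$ out of $m'$ indices, then

$$\mathbb E\sum_{j\in I}t_j=\frac n{m'}\sum_jt_j,\qquad\mathrm{Var}\Big(\sum_{j\in I}t_j\Big)\le\frac n{m'}\sum_jt_j^2.\tag{2}$$

In every layer, at least $m/2$ neurons are unpinned.

**Proof of Lemma 1.** Write $\hat h_l=\sigma(p_l+p_l^*)$, where

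$$p_l=(1-\alpha)(W_l^\pi\hat h_{l-1}+b_l^\pi),\qquad p_l^*=\alpha(W_l^*\hat h_{l-1}+b_l^*)$$

are the contributions of $\pi\theta$ and $\theta^*$.

*A norm on paths.* For a Lipschitz path $v(\alpha)$, set $\|v\|_*^2=\|v(0)\|^2+\int_0^1\|v'\|^2\,d\alpha$. This quantity is additive over coordinates. We have

$$\sup_\alpha\|v\|\le\sqrt2\|v\|_*,\qquad\|\sigma(v)\|_*\le\|v\|_*,\qquad\max\{\|\alpha v\|_*,\|(1-\alpha)v\|_*\}\le3\|v\|_*.$$

Let $Z=1+\sum_q\|s_q\|_*$. A neuron $j$ of $\theta$ placed in channel $q$ contributes $\pm n_q^{-1}\sigma((1-\alpha)\gamma_qz_{1,j}+\alpha\rho_q)$ to $s_q$. If it is pinned, then $\gamma_q|z_{1,j}|\le2A^4$. At a randomly filled position, $\mathbb E\gamma_q^2z_{1,j}^2\le2A^2S^2$. Hence $\|Z\|_\pi\le P$.

For $l\le L-1$ we have $\|p_l\|_*\le3R(\|\hat h_{l-1}\|_*+1)$. For $l\le L-2$ we have $\|p_l^*\|_*\le P(\|\hat h_{l-1}\|_*+Z)$, since the center reads the channels only through the $s_q$. By induction, $\|p_l\|_*\le PZ$ for all $l\le L-1$.

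*Effect of $\theta$ on the core.* Before $\pi_l$ is applied, the path $p_l$ depends only on $\pi_1,\dots,\pi_{l-1}$. Let $T$ be a set of at most $P$ randomly filled positions in layer $l$. Conditioning on the earlier permutations and using (2), we get

$$\mathbb E\sup_\alpha\|(p_l)_T\|^2\le2\cdot\frac{2|T|}m\,\mathbb E\|p_l\|_*^2\le\frac Pm.\tag{3}$$

Let $E_l=\sup_\alpha\|(p_l+p_l^*)_{T_l}-\eta u_l\|$ and $E_0=0$. The core receives $x$ and the signals $s_q$ exactly. Therefore

$$\|(p_l^*)_{T_l}-\eta u_l\|\le PE_{l-1},\qquad E_l\le\sup_\alpha\|(p_l)_{T_l}\|+PE_{l-1}.$$

By (3), $\|E_l\|_\pi\le P/\sqrt m$ for all $l\le L-1$. Markov's inequality for $E_{L-2}^2$ gives the claim about the gates.

We also have $\|u_l\|\le PZ$. So the contribution of $T_{L-1}$ to the output differs from $F$ by at most

$$PE_{L-1}/\eta+R(\eta PZ+E_{L-1}).$$

The two terms come from the output weights of $\theta^*$ and of $\theta$, respectively. By (1), this is $O(1/M)$ in $\|\cdot\|_\pi$.

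A slot without a pinned neuron has activation at most $|p_{L-1,j}|$ and output weight at most $P$ in absolute value. By (3), these slots together also contribute $O(1/M)$.

*Effect of the center on $\theta$.* Let $D_l$ be the supremum over $\alpha$ of the distance between $\hat h_l$ and the activation in layer $l$ of $(1-\alpha)\pi\theta$. Then $D_0=0$ and $D_l\le RD_{l-1}+\sup_\alpha\|p_l^*\|$.

For $l\le L-2$, the vector $p_l^*$ is supported on the core and the channels. On the core its norm is at most $\eta PZ+PE_{l-1}$. On the channels its norm is at most $4\sqrt{2Q}/A+P/\sqrt m$. Therefore $\|D_{L-2}\|_\pi=O(M^{-2})$.

Finally, $\|p_{L-1}-\pi_{L-1}z^\alpha\|\le RD_{L-2}$. So the groups and the pinned slots contribute $\Phi$ up to an error of $2MR^2D_{L-2}$. This is $O(1/M)$ in $\|\cdot\|_\pi$. ∎

**Proof of Lemma 2.** We always have $|\Phi|\le2MRS$. So failure of the gate event in Lemma 1 contributes at most $Pm^{-1/6}$, and we may work on that event. It has two consequences.

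- If $\alpha\ge\alpha_{i+1}$, gate $i$ has activation at least $2\eta/N^2-m^{-1/3}\ge\eta/N^2$. Then $\Delta_i\ge S$, and all terms of $\Phi$ attached to this gate vanish.
- If $\alpha\le\alpha_{i-1}$, gate $i$ has activation at most $\sigma(m^{-1/3}-\eta\alpha/N)$. This vanishes unless $\alpha\le Nm^{-1/3}/\eta$, so $\Delta_i\le\Gamma Nm^{-2/3}/\eta^2$. Replacing all such $\Delta_i$ by zero changes $\Phi$ by at most $Pm^{-1/15}$. We make this replacement.

For $\alpha\ge\alpha_{M+1}$, both $\Phi$ and $1-\mu$ vanish. So let $\alpha\in[\alpha_r,\alpha_{r+1})$ with $r\le M$. Then $\alpha\le2/M$ and $|M\alpha-\mu|\le1/M$.

Write $z=z_{L-1}$ and $h=\sigma(z)$. Induction over the layers gives $\|z^\alpha-z\|\le LS\alpha$. The rounding errors of the heavy weights form a vector of norm at most $R/N$. Hence, up to $O(1/M)$,

$$\Phi=\sum_{i=1}^M\sum_{j\in J_i}a_j\sigma(z_j-\Delta_i)+(1-\mu)\sum_{j\text{ heavy}}a_j\sigma(z_j-\Delta_M).$$

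*Heavy neurons.* Either $\alpha\le\alpha_{M-1}$ and $\Delta_M$ has been replaced by zero, or $1-\mu\le1/M$. In both cases the last term is $(1-\mu)\sum_{j\text{ heavy}}a_jh_j+O(1/M)$.

*Light neurons.* Put

$$X_i=\sum_{j\in J_i}a_jh_j,\qquad Y_i=\sum_{j\in J_i}|a_j|h_j,\qquad V=\sum_{i=1}^M\big(|X_i-\mathbb EX_i|+|Y_i-\mathbb EY_i|\big).$$

By (2), each $X_i$ and $Y_i$ has variance at most $S^2/N^2$. So $\|V\|_\pi\le2S/M$. Each group receives a fraction $1/M\pm P/m$ of the light neurons. Therefore

$$\mathbb EX_i=\frac1M\sum_{j\text{ light}}a_jh_j+O(M^{-2}),\qquad\mathbb EY_i=O(1/M).$$

Groups with $i\le r-1$ contribute zero, and groups with $i\ge r+2$ contribute $X_i$. Each of the at most two other groups contributes at most $Y_i$ in absolute value. The fraction of groups with $i\ge r+2$ is within $1/M$ of $1-\mu$.

So the first sum differs from $(1-\mu)\sum_{j\text{ light}}a_jh_j$ by at most $V+O(1/M)$, uniformly in $\alpha$. Adding the heavy and light parts proves the lemma. ∎

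For Lemma 3 we first show that the channels work. Put $\alpha_{\min}=1/(NQ)$.

**Lemma 4 (Decoding).** *With probability at least $1-20S^2N^2Q^3/A^2$, the following holds for all $\alpha\ge\alpha_{\min}$. The value $\hat b$ lies between $0$ and $[b]$. If $x$ is not bad and $\alpha\le1-1/M$, then $\hat b=[b]$.*

**Proof of Lemma 4.** Write $z_j=\langle\omega_j,\tilde x\rangle$, so that $\sum_jz_j^2\le S^2$. Let $\bar z$ be the mean of $z_j$ over the unpinned neurons. The offsets cancel in $s_q$. Thus $s_q$ is the mean over $I_q^+$, minus the mean over $I_q^-$, of

$$\psi_j=\max\{(1-\alpha)\gamma_qz_j,\ -\alpha\rho_q\}.$$

Consider three conditions.

1. Every unpinned neuron in a small channel has $\gamma_q|z_j|\le\alpha_{\min}/2$.
2. Every unpinned neuron in a large channel has $\gamma_q|z_j|\le\alpha_{\min}\rho_q$.
3. In every randomly filled set $I_q^\pm$ of a large channel, the mean of $z_j$ is within $\alpha_{\min}/(2\gamma_q)$ of $\bar z$.

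Apply (2) and Markov's inequality for squares. For each channel, conditions 1 and 3 fail with probability at most $16S^2/(A\alpha_{\min})^2$. Condition 2 fails with probability at most $4S^2/(A^2\alpha_{\min})^2$. A union bound over the channels gives the stated probability.

Assume all three conditions, and let $\alpha\ge\alpha_{\min}$. In a large channel, $\psi_j=(1-\alpha)\gamma_qz_j$ for every neuron. For unpinned neurons this follows from condition 2. For pinned neurons it follows from $\gamma_q|z_j|\le2A^4\le\alpha_{\min}A^5$.

By conditions 1 and 3, every channel without pinned neurons has $|s_q|\le\alpha_{\min}\le\alpha$. It therefore adds nothing to $\hat b$. At most one channel remains, and its label is $[b]$. This proves the first claim.

Now let $x$ be not bad and let $\alpha\le1-1/M$. In Case 1, the pinned neuron has $(1-\alpha)\gamma_q|z_j|\ge\epsilon A^2/(2M)\ge4$. So $|\psi_j|\ge4\alpha$, and $|s_q|\ge2\alpha$. In Case 2,

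$$|s_q|\ge(1-\alpha)\gamma_q|\langle\xi',\tilde x\rangle|-\alpha_{\min}\ge\frac{A\epsilon^2}{2M}-1\ge2\alpha.$$

In both cases $\chi(s_q/\alpha)=1$. ∎

**Proof of Lemma 3.** Let $\varphi$ be $\mu$ or $\mu-\mathrm{id}$. It is $M$-Lipschitz and vanishes at zero. So $|\varphi(\alpha_r)|\le r/M$, and $\varphi$ varies by at most $1/M$ on each grid interval.

Let $\alpha\in[\alpha_r,\alpha_{r+1}]$ with $0\le r<N$. The coefficients telescope, which gives

$$\Big|\alpha^L\sum_{i>r}c_i(\varphi)-\varphi(\alpha)\Big|\le\frac{r+1}M\Big(1-\Big(\frac r{r+1}\Big)^L\Big)+\frac1M\le\frac{L+1}M.$$

For $r\ge1$ we also have

$$\alpha^L|c_r(\varphi)|\le\frac rM\Big(\Big(1+\frac1r\Big)^L-1\Big)+\frac1M\le\frac{2^L}M.$$

A copy with $i<r$ is silent, because $\Gamma\alpha^2(\alpha-\alpha_i)\ge S+RQ$. A copy with $i>r$ is unaffected by its gate and contributes $\alpha^L(c_if(\theta^\circ;x)-c_i'\hat b)$. Copy $r$ contributes at most $\alpha^L(|c_r|(RS+R)+|c_r'||\hat b|)$ in absolute value. Hence

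$$F=\mu f(\theta^\circ;x)-(\mu-\alpha)\hat b+O\big((1+|\hat b|)/M\big).\tag{4}$$

In particular, $F=O(Q)$ always. So failure of the event in Lemma 4 contributes $O(NQ^{5/2}/A)=O(1/M)$. We now work on that event.

If $\alpha<\alpha_{\min}$, then $r=0$, and the telescoped sums give $|F|\le(N\alpha)^L(S+RQ)/M=O(1/M)$. Also $\mu\le1/M$, so the error in the lemma is $O(1/M)$.

If $\alpha\ge\alpha_{\min}$, then $|\hat b|\le R$. By (4), the error is at most $(\mu-\alpha)|b-\hat b|+O(1/M)$. The first term is at most $|b|$, because $\hat b$ lies between $0$ and $b$. If $x$ is not bad, then either $\hat b=[b]$ or $\mu-\alpha\le1/M$. In both cases the first term is $O(1/M)$. ∎
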